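# For Which $k$ Is $k$-Means Unstable? Sharp Smoothness Thresholds for Positive Densities on an Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-David, von Luxburg and Pál observed that $k$-means is stable for every $k$ on the uniform distribution over an interval, and they attributed instability to symmetry. We study how far this picture extends to strictly positive densities on $[0,1]$, for exact $k$-means in the large sample limit. If the density lies in the Sobolev space $H^s$, $1\le s\le2$, then the set $U$ of unstable values of $k$ satisfies $\sum_{k\in U}k^{2s-4}<\infty$. This bound is sharp. Within a fixed infinite arithmetic progression, every set that satisfies it is exactly the set of unstable values of some positive $H^s$ density without symmetry. Thus infinitely many $k$ can be unstable if and only if $s<2$, and a positive fraction of all $k$ if and only if $s<3/2$. We also give an explicit unimodal density that is stable for all large odd $k$ and unstable for all large even $k$.

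## 1 Introduction

A common way to choose the number $k$ of clusters is to cluster several independent samples and to reject $k$ if the results disagree. In the large sample limit, this procedure reports a set of integers: the values of $k$ at which the algorithm is unstable. To judge the procedure, one should know which sets can occur and what they say about the data.

Ben-David, von Luxburg and Pál (2006) proved that a unique risk minimizer gives stability, and that a symmetry which moves the minimizers gives instability. They concluded that stability reflects the symmetries of the data and not the number of clusters. Their first example is the uniform distribution on $[0,1]$, where no $k$ is rejected. Ben-David, Pál and Simon (2007) showed that, for $k$-means on finite supports, stability is equivalent to uniqueness of the optimum. Shamir and Tishby (2010) found the rate at which instability vanishes when the optimum is unique. These results, surveyed by von Luxburg (2010), concern one value of $k$ at a time.

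In this paper we fix a strictly positive density $f$ on $[0,1]$ and let $k$ vary. We show that the number of unstable values is limited by the *smoothness* of $f$, whatever its modes and symmetries. If $f\in H^s$ with $1\le s\le 2$, the set $U(f)$ of unstable values obeys
$$\sum_{k\in U(f)}k^{2s-4}<\infty .$$
Our main construction shows that this cannot be improved. There is an infinite arithmetic progression in which every set with a convergent series equals $U(f)$ for some positive $f\in H^s$ that has no symmetry. If finitely many exceptions are allowed, $f$ can be taken uniformly close to any given continuous density.

The closest earlier results come from quantization and approximation theory. Log-concave densities have a unique optimum for every $k$ (Fleischer, 1964; Trushkin, 1982). Symmetric densities can have asymmetric optima for $k=2$ (Flury, 1990), and the Cantor distribution has several optima for infinitely many $k$ (Graf and Luschgy, 1997). On the line, $k$-means is least squares approximation of the quantile function by step functions with free breakpoints. Barrow et al. (1978), for linear splines, and Chow (1982), for piecewise polynomials, proved uniqueness for sufficiently smooth functions and sufficiently many breakpoints. They also gave examples of non-uniqueness for a given number of breakpoints. Eventual stability of very smooth positive densities should therefore be credited to that work. To our knowledge, the smoothness threshold, the bound below that threshold and the matching construction are new.

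The mechanism is resonance. In a suitable coordinate the cluster boundaries nearly form a lattice of spacing $1/k$. An oscillation of the density with frequency $k$ and amplitude of order $k^{-2}$ can make this lattice buckle to either side. Such an oscillation contributes about $k^{2s-4}$ to the squared $H^s$ norm. The energy that describes the buckling is familiar from the continuum theory of a chain of atoms on a periodic substrate (Frank and van der Merwe, 1949).

Section 2 gives the definitions, and Section 3 develops estimates for the risk. Section 4 proves the upper bound and gives an example in which stability depends on the parity of $k$. Section 5 contains the construction.

## 2 Definitions

We write $\|\cdot\|$ for the $L^2$ norm and $H^s$ for the $L^2$-Sobolev space on $(0,1)$. The space $H^1_0(I)$ consists of the $H^1$ functions that vanish at both ends of the interval $I$; we extend them by zero. If $I$ has length $h$, they satisfy
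$$\|v\|\le \tfrac h\pi\|v'\|,\qquad \|v\|_\infty\le\tfrac12\sqrt h\,\|v'\|,\qquad \|(vw)'\|\le\sqrt h\,\|v'\|\|w'\|. \tag{1}$$
We abbreviate $H^1_0([0,1])$ to $H^1_0$. The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants. Throughout, $k\ge2$ is the number of clusters.

**Definition 1 (Positive density).** A *positive density* is a probability density $f\in H^1$ with $\min_{[0,1]}f>0$. Its distribution is denoted by $P$.

The only possible non-trivial symmetry of $P$ is the reflection $x\mapsto1-x$. So $P$ has no such symmetry if $f(0)\ne f(1)$.

**Definition 2 (Instability set).** For centers $0\le c_1\le\dots\le c_k\le1$ let $\ell_c(x)=\min_i(x-c_i)^2$. The *risk* of $c$ is $P\ell_c=\int\ell_c\,dP$. A *$k$-means algorithm* $A$ measurably selects a global minimizer $\hat c$ of the empirical risk on a sample $S$ and returns its Voronoi partition. Let $d_P$ be the Hamming distance: the probability that two independent points from $P$ share a cluster in exactly one of two given clusterings. As in Ben-David et al. (2006), $A$ is *stable* if $\mathbb E\,d_P(A(S_1),A(S_2))\to0$ for independent i.i.d. samples of size $m\to\infty$. The *instability set* $U(f)$ is the set of $k\ge2$ for which $A$ is not stable.

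**Definition 3 (Stationary partition).** A *$k$-partition* divides $[0,1]$ into $k$ intervals of positive length, called cells. Its risk is the mean squared distance of a point to the centroid of its cell. It is *stationary* if every inner boundary lies midway between the two adjacent centroids.

For a positive density, optimal centers exist, are distinct, and are the centroids of their Voronoi cells (Graf and Luschgy, 2000, Section 4). Hence they correspond bijectively to optimal $k$-partitions, and optimal partitions are stationary.

The next statement appears with a proof sketch in von Luxburg (2010). We include a proof for our setting. It shows that $U(f)$ does not depend on how $A$ breaks ties.

**Proposition 4.** *For a positive density, $k\in U(f)$ if and only if there is more than one optimal $k$-partition.*

*Proof.* The functions $\ell_c$ are uniformly Lipschitz in $c$, so they form a Donsker class (van der Vaart, 1998, Example 19.7). In particular, every subsequential limit law of $\hat c$ is supported on the optimal tuples. The distance $d_P$ is continuous at pairs of optimal tuples, and positive at distinct ones. So $A$ is stable exactly when all these limit laws are point masses. This is the case if the optimum is unique.

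Conversely, suppose that $\hat c\to c^*$ in probability along a subsequence and that $c'\neq c^*$ is also optimal. Let $P_S$ be the empirical distribution and $\mathbb G=\sqrt m(P_S-P)$. By asymptotic equicontinuity,
$$0\le\sqrt m\,P_S(\ell_{c'}-\ell_{\hat c})\le\mathbb G(\ell_{c'}-\ell_{\hat c})=\mathbb G(\ell_{c'}-\ell_{c^*})+o_P(1).$$
The function $\ell_{c'}-\ell_{c^*}$ is continuous, has mean zero and does not vanish identically. So the right side tends to a centered normal law with positive variance, a contradiction. □

## 3 The risk of an interval partition

### 3.1 A change of variable

We use the classical companding coordinate (Panter and Dite, 1951). Let $\rho$ be the multiple of $f^{-1/3}$ with $\int_0^11/\rho=1$, and put $u(x)=\int_0^x1/\rho$. Let $X$ be the inverse of $u$, and let $\eta=\log X'$. Scaling the risk does not affect its optimal or stationary partitions, so we compute all risks with the weight
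$$\rho^{-3}dx=e^{-2\eta}du$$
in place of $f\,dx$. Conversely, every $\eta\in H^1$, after adding a constant to make $\int e^\eta=1$, comes from the positive density $f\propto e^{-3\eta}\circ X^{-1}$, where $X(u)=\int_0^ue^\eta$.

The derivative $\eta'=\rho'\circ X$ is a constant multiple of $(f^{-4/3}f')\circ X$. Multiplication by an $H^1$ function and bi-Lipschitz changes of variable are bounded on $L^2$, $H^1$ and $W^{1,1}$. By interpolation, for $1\le s\le2$ we have $f\in H^s$ if and only if $\eta\in H^s$. Likewise, $f'$ is absolutely continuous if and only if $\eta'$ is.

The density will enter our estimates through the distribution $q=\eta''+\eta'^2$. Precisely, let $Q(u)=\eta'(u)+\int_0^u\eta'^2$, which lies in $L^2$, and put $\langle q,v\rangle=-\int Qv'$ for $v\in H^1_0$. If $v,w\in H^1(I)$ and $vw$ vanishes at the ends of $I$, then
$$\int_I(v'-\eta'v)(w'-\eta'w)=\int_Iv'w'+\langle q,vw\rangle. \tag{2}$$
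Let $\omega_I$ be the $L^2(I)$ distance from $Q$ to the constants. Then $|\langle q,v\rangle|\le\omega_I\|v'\|$ for $v\in H^1_0(I)$.

Finally, let $W$ be the function of period 1 that equals $t^2(1-t)^2$ on $[0,1]$. Its second derivative is Lipschitz, and
$$W'(t)=\frac6{\pi^3}\sum_{n\ge1}\frac{\sin2\pi nt}{n^3},\qquad W''(t)=\frac{12}{\pi^2}\sum_{n\ge1}\frac{\cos2\pi nt}{n^2}. \tag{3}$$

**Lemma 5 (One cell).** *Let $I=[u^-,u^+]\subseteq[0,1]$ have length $h>0$, and suppose $\omega_I\le1/4$. Let $c$ be the centroid of $X(I)$, and put*
$$V=\int_I(X-c)^2e^{-2\eta},\qquad r^\pm=e^{-\eta(u^\pm)}|X(u^\pm)-c|,\qquad\theta=\frac{u-u^-}h.$$
*Then, with the test functions restricted to $I$,*
$$V=\frac{h^3}{12}-\frac{h^4}4\langle q,W(\theta)\rangle+O(\omega_I^2h^4),$$
$$\frac1{r^+}=\frac2h+\langle q,2\theta^2(1-\theta)\rangle+O(\omega_I^2),\qquad \frac1{r^-}=\frac2h+\langle q,2\theta(1-\theta)^2\rangle+O(\omega_I^2).$$

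*Proof.* Let $y(u)=e^{\eta(u)}\int_{u^-}^u(c-X)e^{-2\eta}$. Since $c$ is the centroid, $y\in H^1_0(I)$. Integration by parts gives $V=\int_Iy$. For $v\in H^1(I)$ we have $(y'-\eta'y)(v'-\eta'v)=(c-X)(e^{-\eta}v)'$. So (2) and another integration by parts give
$$\int_Iy'v'+\langle q,yv\rangle=\int_Iv-r^-v(u^-)-r^+v(u^+). \tag{4}$$
Taking $v=y$ and using (1), we get $\|y'\|\le h^{3/2}$.

The function $y_0=h^2\theta(1-\theta)/2$ satisfies $\int y_0'v'=\int v$ for $v\in H_0^1(I)$. For $v=y-y_0$, equation (4) therefore reads $\|v'\|^2=-\langle q,yv\rangle$. Hence
$$\|(y-y_0)'\|\le\omega_Ih^2. \tag{5}$$
Taking $v=y_0$ in (4) gives $V=h^3/12-\langle q,yy_0\rangle$. The first claim now follows from (1) and (5).

Taking $v=\theta$ gives $r^+=h/2-\langle q,\theta y\rangle$. For $w\in H^1_0(I)$ we have $\|(\theta w)'\|\le\frac43\|w'\|$, so $|\langle q,\theta y\rangle|\le\frac43\omega_Ih^{3/2}\le h/3$. Thus
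$$\frac1{r^+}=\frac2h+\frac4{h^2}\langle q,\theta y\rangle+O(\omega_I^2).$$
By (5), replacing $y$ with $y_0$ costs $O(\omega_I^2)$. The claim for $r^-$ follows in the same way from $v=1-\theta$. □

### 3.2 Partitions as displaced lattices

**Definition 6 (Displacement).** Describe a $k$-partition by its nodes $0=u_0<\dots<u_k=1$ in the coordinate $u$, with cells $I_i=[u_{i-1},u_i]$ of length $h_i$. Let $\nu$ be linear on each cell with $\nu(u_i)=i$. The *displacement* of the partition is $\psi(u)=\nu(u)-ku$, an element of $H^1_0$. We write $R$ for the risk of the partition, and $\omega=(\sum_i\omega_{I_i}^2)^{1/2}$.

We always have $\omega\le\|Q\|$, and $\omega\to0$ as $\max h_i\to0$, uniformly for $Q$ in a compact subset of $L^2$. By Cauchy–Schwarz,
$$|\langle q,v\rangle|\le\omega\|v'\|\quad\text{if $v\in H^1$ vanishes at all nodes.} \tag{6}$$

**Lemma 7 (Risk expansion).** *If $\|\psi'\|\le1$, then all $h_i\le2/k$. If also $\omega\le1/4$, then*
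$$4k^4R=\frac{k^2}3-\langle q,W(ku)\rangle+\|\psi'\|^2-\int_0^1\langle q,W'(ku+t\psi)\psi\rangle\,dt+O(\omega+k^{-1/2}).$$

Note that the first two terms do not depend on the partition.

*Proof.* We have $\|\psi'\|^2=\sum(1-kh_i)^2/h_i$, so $(1-kh_i)^2\le h_i$. This gives $kh_i\in[1/2,2]$, and then $kh_i=1+O(k^{-1/2})$. Since $\int\psi'=0$,
$$\sum h_i^3=\int_0^1(k+\psi')^{-2}=k^{-2}+3k^{-4}\|\psi'\|^2+O(k^{-9/2}).$$
Sum the first formula of Lemma 5 over the cells and multiply by $4k^4$. Replacing the factor $(kh_i)^4$ in the middle term by 1 costs at most $C\sum|1-kh_i|\,h_i^{-1/2}\omega_{I_i}\le C\omega$. Hence
$$4k^4R=k^2/3+\|\psi'\|^2-\langle q,W(\nu)\rangle+O(\omega+k^{-1/2}).$$
Now write $W(\nu)-W(ku)=\int_0^1W'(ku+t\psi)\psi\,dt$. □

**Lemma 8 (Stationarity).** *In a stationary partition, all $h_i\le e^{3\|\eta'\|}/k$. If also $\omega\le1/4$, then*
$$\|\psi'\|^2=\tfrac12\langle q,W'(\nu)\psi\rangle+O(\omega\|\psi'\|).$$

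*Proof.* Let $d_i^\pm$ be the distances, in the coordinate $x$, from the $i$-th centroid to the ends of its cell. By the centroid property, $(d_i^+/d_i^-)^2$ and its inverse are at most the ratio of $\max f$ to $\min f$ on the cell. So $|\log(d_i^+/d_i^-)|\le\frac32\int_{I_i}|\eta'|$. Stationarity says that $d_i^+=d_{i+1}^-$. Any two cell lengths are therefore within a factor $e^{3\|\eta'\|/2}$ in the coordinate $x$, and within a factor $e^{5\|\eta'\|/2}$ in the coordinate $u$. This proves the first claim.

Let $r_i^\pm$ be the quantities of Lemma 5 for $I_i$, and let $\psi_i=\psi(u_i)$. Since $r_i^+=r_{i+1}^-$, that lemma gives
$$0=\sum_i\Big(\frac{\psi_i}{r_i^+}-\frac{\psi_{i-1}}{r_i^-}\Big)=2\int\nu'\psi'+\langle q,\Phi\rangle+O(\omega^2\|\psi'\|),$$
where $\Phi=2\theta^2(1-\theta)\psi_i-2\theta(1-\theta)^2\psi_{i-1}$ on $I_i$. We have $\int\nu'\psi'=\|\psi'\|^2$. Direct computation shows that $\Phi+W'(\nu)\psi=4W(\theta)(\psi_i-\psi_{i-1})$ on $I_i$. By (6), the pairing of this function with $q$ is $O(\omega\|\psi'\|)$. □

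Like Barrow et al. (1978), we deduce uniqueness from a sign condition at every stationary point.

**Lemma 9 (Uniqueness test).** *There is an absolute constant $C_0$ with the following property. Suppose that every stationary $k$-partition satisfies $\omega\le1/4$ and*
$$\|\zeta'\|^2-\tfrac12\langle q,W''(\nu)\zeta^2\rangle>C_0\,\omega\|\zeta'\|^2\quad\text{for all nonzero }\zeta\in H^1_0. \tag{7}$$
*Then there is only one stationary $k$-partition, and so $k\notin U(f)$.*

*Proof.* Extend the weight $w=\rho^{-3}$ to $[0,\infty)$ by the constant $w(1)$. For $t>0$ put $b_0=0$ and $b_1=t$. Recursively, let $c_i$ be the centroid of $[b_{i-1},b_i]$, and let $b_{i+1}$ be the unique point for which $[b_i,b_{i+1}]$ has centroid $2b_i-c_i$. By the implicit function theorem, these are $C^1$ functions of $t$. Stationary $k$-partitions correspond to solutions of $b_k(t)=1$. It suffices to show that the derivative $\dot b_k$ is positive at every solution, since then there is at most one.

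Fix a solution. Let $\mu_i$ be the weight of the $i$-th cell. Put $a_i=w(b_i)(b_i-c_i)>0$, $z_i=a_i\dot b_i$ and $z_0=0$. Differentiating the centroids gives $\mu_i\dot c_i=z_{i-1}+z_i$. So $2\dot b_i=\dot c_i+\dot c_{i+1}$ becomes
$$\frac{2z_i}{a_i}=\frac{z_{i-1}+z_i}{\mu_i}+\frac{z_i+z_{i+1}}{\mu_{i+1}},\qquad1\le i<k. \tag{8}$$
Consider the quadratic form
$$T(\xi)=\sum_{i=1}^{k-1}\frac{2\xi_i^2}{a_i}-\sum_{i=1}^k\frac{(\xi_{i-1}+\xi_i)^2}{\mu_i},\qquad\xi_0=\xi_k=0.$$
We have $z_1>0$. If $j\in\{2,\dots,k\}$ were the first index with $z_j\le0$, then (8) would give $T(z_1,\dots,z_{j-1},0,\dots,0)=z_{j-1}z_j/\mu_j\le0$. So it is enough to prove that $T$ is positive definite.

Put $\zeta_i=e^{\eta(u_i)}\xi_i$. Let $\zeta$ and $v$ be linear on each cell, with $\zeta(u_i)=\zeta_i$ and $v(u_i)=(-1)^i\zeta_i$. Then $\xi_i^2/a_i=\zeta_i^2/r_i^+$. By Cauchy–Schwarz,
$$(\xi_{i-1}+\xi_i)^2=\Big(\int_{I_i}(e^{-\eta}v)'\Big)^2\le\mu_i\int_{I_i}(v'-\eta'v)^2.$$
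Using (2) and Lemma 5, we obtain
$$T(\xi)\ge\sum_i\Big(\frac{\zeta_{i-1}^2}{r_i^-}+\frac{\zeta_i^2}{r_i^+}\Big)-\|v'\|^2-\langle q,v^2\rangle=\|\zeta'\|^2+\langle q,\Psi\rangle+O(\omega^2\|\zeta'\|^2),$$
where on $I_i$
$$\Psi=2\theta(1-\theta)^2\zeta_{i-1}^2+2\theta^2(1-\theta)\zeta_i^2-\big((1-\theta)\zeta_{i-1}-\theta\zeta_i\big)^2.$$
On $I_i$, the function $\Psi+\frac12W''(\nu)\zeta^2$ is a quadratic form in $(\zeta_{i-1},\zeta_i)$ whose coefficients are fixed polynomials in $\theta$. Since $\frac12W''(\theta)=1-6\theta+6\theta^2$, it vanishes when $\theta\in\{0,1\}$ and also when $\zeta_{i-1}=\zeta_i$. So it vanishes at the nodes and is divisible by $\zeta_i-\zeta_{i-1}$. Its derivative therefore has norm $O(\|\zeta\|_\infty\|\zeta'\|)$ on $[0,1]$. By (6),
$$T(\xi)\ge\|\zeta'\|^2-\tfrac12\langle q,W''(\nu)\zeta^2\rangle-C_0\,\omega\|\zeta'\|^2,$$
and (7) finishes the proof. □

## 4 Smoothness and stability

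In this section we show that instability at $k$ requires $q$ to oscillate at frequencies near multiples of $k$. A smooth density can do this for only a few values of $k$. Write $\chi(t)=\exp(2\pi\mathrm it)$.

**Definition 10 (Resonance).** For a real bounded linear functional $p$ on $H^1_0$, let $\varepsilon_{k,n}(p)$ be the supremum of $|\langle p,\chi(nku)g\rangle|$ over complex $g\in H_0^1$ with $\|g\|+\|g'\|/n\le1$. The *resonance* of $p$ at $k$ is
$$\varepsilon_k(p)=\sum_{n\ge1}n^{-2}\varepsilon_{k,n}(p).$$

**Lemma 11.**

1. *For real $\psi,v\in H^1_0$ and $G\in\{W',W''\}$,*
$$|\langle p,G(ku+\psi)v\rangle|\le C\varepsilon_k(p)(1+\|\psi'\|)\|v'\|.$$
2. *If $p$ is the derivative of an $H^{s-1}$ function and $3/2\le s\le2$, then $\sum_kk^{2s-4}\varepsilon_k(p)^2<\infty$.*
3. *If $p\in L^1$, then $\varepsilon_k(p)\le C\|p\|_{L^1}$. Moreover, $\varepsilon_k(p)\to0$ uniformly on compact subsets of $L^1$.*

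*Proof.* The functions $g_n=\chi(n\psi)v$ satisfy
$$\|g_n\|+\|g_n'\|/n\le C(1+\|\psi'\|)\|v'\|. \tag{9}$$
Part 1 follows by inserting the series (3) term by term. This is allowed because their partial sums converge uniformly and have uniformly bounded derivatives, so the resulting test functions converge weakly in $H^1_0$.

For part 2, extend $p$ to a real element of $H^{s-2}(\mathbb R)$. For part 3, extend it by zero. In both cases Plancherel's identity and Cauchy–Schwarz give
$$\varepsilon_{k,n}(p)^2\le\int_{\mathbb R}\frac{|\hat p(\xi)|^2}{(1+|\xi/n-k|)^2}\,d\xi, \tag{10}$$
where $\hat p(\xi)=\int p(u)\chi(-\xi u)\,du$.

For $3/2\le s\le2$ and real $t$,
$$\sum_kk^{2s-4}(1+|t-k|)^{-2}\le C(1+|t|)^{2s-4}.$$
Indeed, for $k\ge|t|/2$ the first factor is $O((1+|t|)^{2s-4})$, and the other terms add up to $O((1+|t|)^{-1})$. Taking $t=\xi/n$ in (10) yields
$$\Big(\sum_kk^{2s-4}\varepsilon_{k,n}(p)^2\Big)^{1/2}\le Cn^{2-s}\|p\|_{H^{s-2}(\mathbb R)}.$$
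Since $\sum n^{-s}<\infty$, Minkowski's inequality proves part 2.

If $p\in L^1$, then (10) gives $\varepsilon_{k,n}(p)\le\sqrt{2n}\,\|p\|_{L^1}$. It also gives $\varepsilon_{k,n}(p)\to0$ for each $n$, by the Riemann–Lebesgue lemma. Summing over $n$ proves the bound and pointwise convergence. The $\varepsilon_k$ are uniformly bounded seminorms on $L^1$, so the convergence is uniform on compact sets. □

**Theorem 12 (Stability from smoothness).** *Let $f$ be a positive density. If $f\in H^s$ with $1\le s\le2$, then*
$$\sum_{k\in U(f)}k^{2s-4}<\infty.$$
*If $f'$ is absolutely continuous, then $U(f)$ is finite.*

*Proof.* Put $M=e^{3\|\eta'\|}$ and consider a stationary $k$-partition. Let $v$ vanish at the nodes, with $v'$ equal on each cell to $Q$ minus its average over that cell. Then $\|v'\|=\omega$ and $|\langle q,v\rangle|=\omega^2$. By Lemma 8, $\|v\|\le M\omega/k$. Applying Definition 10 with $n=1$ to $g=\chi(-ku)v$ gives
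$$\omega\le CM\varepsilon_k(q).$$

Suppose that $M\varepsilon_k(q)\le\delta$, for a small absolute constant $\delta>0$. Lemmas 8 and 11(1) give $\|\psi'\|\le C\delta(1+\|\psi'\|)$, so $\|\psi'\|\le1$. Lemma 11(1) then gives $|\langle q,W''(\nu)\zeta^2\rangle|\le C\delta\|\zeta'\|^2$. Thus (7) holds at every stationary $k$-partition. We conclude that
$$\varepsilon_k(q)>\delta/M\quad\text{for all }k\in U(f).$$

For $s<3/2$ the series in the theorem converges trivially. For $s\ge3/2$ we have $\eta'\in H^{s-1}\subset L^4$, so $Q\in H^{s-1}$ and Lemma 11(2) applies. If $f'$ is absolutely continuous, then $q\in L^1$ and Lemma 11(3) applies. □

Positivity cannot be dropped. For two narrow smooth bumps, placed as mirror images near 0 and 1, no optimal solution has a center at $1/2$. So for every odd $k\ge3$, an optimal solution differs from its mirror image.

### 4.1 Stability can depend on the parity of $k$

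In Theorem 12, absolute continuity of $f'$ cannot be weakened to bounded variation. A single corner is enough to break it.

**Proposition 13.** *Let $f(x)\propto(1+4|x-\frac12|)^{-3}$ on $[0,1]$. For all sufficiently large $k$, $k$-means is stable if $k$ is odd and unstable if $k$ is even.*

*Proof.* Here $\rho=\frac12(\log3)(1+4|x-\frac12|)$. With $\lambda=4\log3\in(4,5)$, we get $\eta'=\frac\lambda2\operatorname{sign}(u-\frac12)$ and
$$q=\lambda\delta_{1/2}+\lambda^2/4.$$
The resonance of the constant $\lambda^2/4$ tends to zero. Also $\omega\to0$, uniformly over partitions that are stationary or have $\|\psi'\|\le1$.

Put $y=\psi(1/2)$, so that $|y|\le\|\psi'\|/2$. Since $|W'|<1/5$, Lemmas 8 and 11 give $\|\psi'\|\le\lambda/20+o(1)(1+\|\psi'\|)$ for stationary partitions. For large $k$ they therefore have $\|\psi'\|\le1/2$ and $|y|\le1/4$.

If $k$ is odd, then $W''(\nu(1/2))=12y^2-1<0$. The left side of (7) is at least $(1-o(1))\|\zeta'\|^2$, so $k\notin U(f)$.

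If $k$ is even, Lemma 7 gives, uniformly over $\|\psi'\|\le1$,
$$4k^4R=\text{const}+\|\psi'\|^2-\lambda W(y)+o(1).$$
A symmetric partition has $y=0$, and hence $\|\psi'\|^2-\lambda W(y)\ge0$. Now take $u_{k/2}=1/2-t/k$, with equally spaced nodes on each side of it. Then $\|\psi'\|^2-\lambda W(y)$ tends to $4t^2-\lambda t^2(1-t)^2$, which is negative for a small fixed $t>0$. So for large even $k$ no optimal partition is symmetric, and reflection produces a second one. □

The mode and the symmetry of this density do not depend on $k$, yet the verdict of the stability test alternates forever.

## 5 Instability without symmetry

We now show that Theorem 12 is sharp. For each prescribed $k$ we add to $\eta$ a wave that is just strong enough to buckle the $k$-partition, and too weak to buckle any other. We then tune all the phases at once, so that the two buckled states tie for every prescribed $k$. The following lemma fixes the strength $\alpha$ of the waves. For $\psi\in H_0^1$ let
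$$\mathcal E_\varphi(\psi)=\|\psi'\|^2+\frac\alpha{2\pi^2}\int_0^1\cos(2\pi\psi-\varphi).$$

**Lemma 14 (Buckling).** *There are absolute constants $\alpha\in(\pi^2,1.1\pi^2)$, $\gamma>0$ and $\varphi_*\in(0,\pi)$ with the following properties.*

1. *For every integer $l\ne0$, every real $\varphi$, and all $\psi,\zeta\in H^1_0$ with $\|\psi'\|\le1$,*
$$\alpha\int_0^1\zeta^2\cos\big(2\pi(lu+\psi)-\varphi\big)\le(1-\gamma)\|\zeta'\|^2.$$
2. *$\mathcal E_\varphi$ has a minimizer, and every minimizer satisfies $\|\psi'\|<1$ and $\|\psi'\|_\infty<2$.*
3. *If $|\varphi|\le\varphi_*$ and $\mathcal E_\varphi(\psi)\le\min\mathcal E_\varphi+\gamma$, then $\psi(1/2)\ne0$. Moreover, $\psi(1/2)<0$ if $\varphi=\varphi_*$, and $\psi(1/2)>0$ if $\varphi=-\varphi_*$.*

*Proof.* Let $\beta$ be the supremum of the integral in part 1, over all admissible $l,\varphi,\psi$ and all $\zeta$ with $\|\zeta'\|\le1$. By (1), $\beta\le\pi^{-2}$. Suppose equality holds. Choose a maximizing sequence along which $\zeta$ and $\psi$ converge uniformly, $\varphi$ converges modulo $2\pi$, and either $|l|\to\infty$ or $l$ is constant. In the first case the integrals tend to zero by the Riemann–Lebesgue lemma, a contradiction. In the second case the limit of $\zeta$ attains equality in the first inequality of (1), so it is a nonzero multiple of $\sin\pi u$. The limiting cosine must then equal 1 everywhere. This is impossible, because its argument is continuous and changes by $2\pi l\neq0$. So $\beta<\pi^{-2}$. Fix $\alpha\in(\pi^2,1.1\pi^2)$ with $\alpha\beta<1$. Part 1 then holds for small $\gamma$.

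The functional $\mathcal E_\varphi$ is coercive and weakly lower semicontinuous, so it attains its minimum on every nonempty weakly closed set. A global minimizer solves $\psi''=-\frac\alpha{2\pi}\sin(2\pi\psi-\varphi)$. Since $\psi'$ has a zero, $\|\psi'\|_\infty\le\alpha/(2\pi)<2$. Multiplying the equation by $\psi$ and integrating gives $\|\psi'\|\le\alpha/(2\pi^2)<1$. This proves part 2, and shows that minimizers satisfy $|\psi|<1/2$.

Since $\alpha>\pi^2$, we have $\mathcal E_0(t\sin\pi u)<\mathcal E_0(0)$ for small $t\neq0$. On the other hand, if $\psi(1/2)=0$, then $\|\psi'\|^2\ge4\pi^2\|\psi\|^2$ and
$$\mathcal E_0(\psi)-\mathcal E_0(0)\ge\|\psi'\|^2-\alpha\|\psi\|^2\ge0.$$
As $|\mathcal E_\varphi-\mathcal E_0|\le|\varphi|$, the first claim of part 3 holds for small $\varphi_*$ and $\gamma$.

Let $\psi$ minimize $\mathcal E_{\varphi_*}$. If $\psi$ were positive somewhere, then $-|\psi|$ would have smaller energy, because $\cos(2\pi t-\varphi_*)>\cos(-2\pi t-\varphi_*)$ for $0<t<1/2$. So every minimizer has $\psi(1/2)<0$. The minimum under the constraint $\psi(1/2)\ge0$ is attained, and hence strictly exceeds $\min\mathcal E_{\varphi_*}$. Take $\gamma$ smaller than the difference. The case $-\varphi_*$ follows from $\mathcal E_{-\varphi}(-\psi)=\mathcal E_\varphi(\psi)$. □

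**Theorem 15 (Prescribed instability).** *There is an infinite arithmetic progression $\Lambda$ with the following property. Let $1\le s\le2$, and let $K\subseteq\Lambda$ satisfy $\sum_{k\in K}k^{2s-4}<\infty$.*

*(a) There is a positive density $f\in H^s$ with $f(0)\ne f(1)$ and $U(f)=K$.*

*(b) Every continuous density on $[0,1]$ is a uniform limit of positive densities $f\in H^s$ with $f(0)\ne f(1)$ for which $U(f)$ and $K$ differ by a finite set.*

*Proof.* Let $N$ be a large absolute integer. The constants below do not depend on it. Put
$$L=2N^3,\qquad\Lambda=\{L,\ L+L^2,\ L+2L^2,\dots\}.$$

*Step 1: The family of densities.* For a smooth function $\eta_0$ and phases $\boldsymbol\varphi\in[-\varphi_*,\varphi_*]^K$, let $f$ be the density given by
$$\eta(u)=\eta_0(u)-\frac\alpha{12}\sum_{j\in K}\frac{\cos(2\pi ju+\varphi_j)}{j^2}+\text{const}. \tag{11}$$
By the assumption on $K$, the series lies in $H^s$. Hence so does $f$. The series is periodic, so $f(0)\ne f(1)$ whenever $\eta_0(0)\ne\eta_0(1)$. We have $q=q_0+q_1$, where
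$$q_0=\eta_0''+\eta'^2\in L^1,\qquad q_1=\frac{\pi^2\alpha}3\sum_{j\in K}\cos(2\pi ju+\varphi_j).$$
Call $k$ *good* if the following holds for all phases: $\varepsilon_k(q_0)\le N^{-1/2}$, and $\omega\le N^{-1/2}$ for every $k$-partition that is stationary or has $\|\psi'\|\le1$.

For (a), take $\eta_0=u/L$. Then $\|\eta'\|$, $\|Q\|$ and $\|q_0\|_{L^1}$ are all $O(1/L)$. So every $k\ge2$ is good.

For (b), take $\eta_0$ from a smooth positive density that is close to the given one and has unequal values at 0 and 1. Delete finitely many elements of $K$ to make the series in (11) uniformly small. This makes $f$ close to the given density, since $f$ depends continuously on $\eta$ in the uniform norm. The map $\boldsymbol\varphi\mapsto\eta$ is continuous from the compact product space into $H^1$. So $q_0$ and $Q$ range over compact subsets of $L^1$ and $L^2$. By Lemma 11(3) and the bounds on $h_i$ in Lemmas 7 and 8, all large $k$ are good.

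In both cases, it remains to find phases for which a good $k$ lies in $U(f)$ exactly when it lies in $K$. From now on $k$ is good.

*Step 2: Each $k$ resonates with at most one wave.* Call a pair $(n,j)$ *resonant* if $1\le n\le N$, $j\in K$ and $|j/n-k|<N$. Suppose $(n,j)$ and $(n',j')$ are both resonant. The integer $(jn'-j'n)/L$ is congruent to $n'-n$ modulo $L$, so it vanishes only if the pairs are equal. Otherwise $|j/n-j'/n'|\ge L/N^2=2N$, which is impossible. So there is at most one resonant pair. If $k\in K$, it is $(1,k)$.

Let $\psi,v\in H^1_0$ be arbitrary real functions, and put $\nu=ku+\psi$ and $E=N^{-1/2}(1+\|\psi'\|)\|v'\|$. We claim that
$$\begin{aligned}\tfrac12\langle q,W'(\nu)v\rangle&=\frac\alpha{2\pi n^3}\int_0^1v\sin\Theta+O(E),\\ \tfrac12\langle q,W''(\nu)v\rangle&=\frac\alpha{n^2}\int_0^1v\cos\Theta+O(E).\end{aligned} \tag{12}$$
Here $(n,j)$ is the resonant pair and $\Theta=2\pi(n\nu-ju)-\varphi_j$. If there is no resonant pair, the integrals are omitted.

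By Lemma 11(1), $q_0$ contributes $O(E)$. For $q_1$, insert (3) and turn products of trigonometric functions into sums. The resonant pair gives the displayed terms. The other terms are bounded in total by
$$C\sum_{n\ge1}n^{-2}\sum_j|\hat g_n(j-nk)|.$$
Here $\hat g_n$ denotes the Fourier coefficients of $g_n=\chi(n\psi)v$, and $j$ runs over $K\cup(-K)$, leaving out the resonant pair.

For $n\le N$, all these $j$ satisfy $|j-nk|\ge nN$. By Cauchy–Schwarz and Parseval's identity, the inner sum is then at most $C(nN)^{-1/2}\|g_n'\|$. For $n>N$, splitting the frequencies at $n$ bounds it by $C\sqrt n\,(\|g_n\|+\|g_n'\|/n)$. By (9), each range of $n$ contributes $O(E)$. This proves (12).

For a stationary partition, Lemma 8 and (12) give $\|\psi'\|\le0.55+CN^{-1/2}(1+\|\psi'\|)$. Hence, for large $N$,
$$\|\psi'\|\le1\quad\text{for every stationary $k$-partition.} \tag{13}$$

*Step 3: Values outside $K$ are stable.* Let $k\notin K$, and apply (12) with $v=\zeta^2$ at a stationary partition. If there is no resonant pair, or if $n\ge2$, the main term in the second line is at most $\frac\alpha4\|\zeta\|^2\le0.3\|\zeta'\|^2$. If $n=1$, then $l=k-j\ne0$. By (13) and Lemma 14(1), the main term is then at most $(1-\gamma)\|\zeta'\|^2$. For large $N$, condition (7) holds in all cases. So $k\notin U(f)$, whatever the phases.

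*Step 4: Values in $K$ buckle.* Let $k\in K$. Then $k\ge L$ and $\Theta=2\pi\psi-\varphi_k$. Insert (12), with $t\psi$ in place of $\psi$ and with $v=\psi$, into Lemma 7. Integrating over $t$ shows that every $k$-partition with $\|\psi'\|\le1$ satisfies
$$4k^4R=\text{const}+\mathcal E_{\varphi_k}(\psi)+O(N^{-1/2}), \tag{14}$$
where the constant does not depend on the partition.

Let $\psi_*$ minimize $\mathcal E_{\varphi_k}$. By Lemma 14(2), $ku+\psi_*(u)$ is strictly increasing, so the equations $ku_i+\psi_*(u_i)=i$ define a partition. Its displacement is the piecewise linear interpolant of $\psi_*$. Interpolation does not increase the norm of the derivative, and it changes $\psi_*$ by $O(1/k)$ uniformly. So this displacement has energy at most $\min\mathcal E_{\varphi_k}+O(1/k)$. By (13) and (14), for large $N$ the displacement of every optimal $k$-partition satisfies
$$\mathcal E_{\varphi_k}(\psi)\le\min\mathcal E_{\varphi_k}+\gamma.$$

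The number $k$ is even, and $\psi(1/2)$ has the sign of $1/2-u_{k/2}$. By Lemma 14(3), whatever the other phases are, every optimal $k$-partition satisfies
$$u_{k/2}\ne\tfrac12,\qquad u_{k/2}>\tfrac12\ \text{ if }\varphi_k=\varphi_*,\qquad u_{k/2}<\tfrac12\ \text{ if }\varphi_k=-\varphi_*. \tag{15}$$

*Step 5: Tuning the phases.* For good $k\in K$ define
$$D_k(\boldsymbol\varphi)=\min\{R:u_{k/2}\le\tfrac12\}-\min\{R:u_{k/2}\ge\tfrac12\}.$$
Here we allow cells of length zero, so that both minima are over fixed compact sets. Such cells never occur in a global optimum. The risk is jointly continuous in the nodes and the phases, so $D_k$ is continuous. By (15), $D_k>0$ when $\varphi_k=\varphi_*$, and $D_k<0$ when $\varphi_k=-\varphi_*$.

The Poincaré–Miranda theorem (see Kulpa, 1997) states that $d$ continuous functions on a $d$-dimensional cube have a common zero if, for each $i$, the $i$-th function is positive on one face orthogonal to the $i$-th axis and negative on the opposite face. Fixing the remaining phases, we see that any finitely many $D_k$ have a common zero. By compactness of $[-\varphi_*,\varphi_*]^K$, all of them do.

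At such a zero, each good $k\in K$ has an optimal partition with $u_{k/2}\le1/2$ and one with $u_{k/2}\ge1/2$. By (15) these are different. Proposition 4 gives $k\in U(f)$. □

Together, the two theorems give an exact criterion.

**Corollary 16.** *Let $1\le s\le2$. A set $K\subseteq\Lambda$ is the instability set of a positive density in $H^s$ if and only if $\sum_{k\in K}k^{2s-4}<\infty$. Moreover, some positive density in $H^s$ has*

1. *infinitely many unstable $k$ if and only if $s<2$;*
2. *an instability set of positive upper density in $\mathbb N$ if and only if $s<3/2$.*

*Proof.* The criterion combines Theorems 12 and 15. For $s<2$, a rapidly growing infinite $K\subset\Lambda$ satisfies it. For $s<3/2$, so does $K=\Lambda$. Conversely, Theorem 12 makes $U(f)$ finite for $s=2$. For $s\ge3/2$ it gives $\sum_{k\in U(f)}1/k<\infty$, which forces density zero. □

For example, take $K=\{L+2^nL^2:n\ge1\}$. The differentiated series (11) then converges in every Hölder space of exponent less than 1, so $f'$ lies in all these spaces. This density has no symmetry and is unstable for infinitely many $k$. By Theorem 12, no positive density with a Lipschitz derivative can behave in this way.

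## 6 Conclusions

The uniform example of Ben-David, von Luxburg and Pál extends, with finitely many exceptional $k$, to every positive density on an interval with an absolutely continuous derivative. For positive densities in $H^s$, $1\le s\le2$, the series $\sum k^{2s-4}$ gives the sharp limit on the exceptions. Within that limit and within a fixed arithmetic progression, the unstable values can be chosen freely, and no symmetry is needed. This supports their doubts about stability as a guide to the number of clusters. It also shows that the symmetries of the data do not determine which $k$ are unstable.

Our results concern exact minimization in one dimension, with the sample size tending to infinity for each fixed $k$. The construction uses the progression $\Lambda$ to keep different waves from interfering. We do not know whether every set that satisfies the series condition can be realized. In particular, we do not know whether a positive density can be unstable for all $k\ge2$.
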